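# Near-Optimal Regret for Every Agent in Parallel MDPs with Time-Varying Limited-Range Communications

Claude

*Autonomous unpublished manuscript*

**Abstract**—Agents that learn the same Markov Decision Process (MDP), such as connected vehicles, can save samples by exchanging data with their neighbors. For $I$ agents running for $T$ steps in an MDP with $S$ states, $A$ actions and diameter $D$, Wen *et al.* give a group regret bound with leading term $\tilde O(DS\sqrt{\bar\chi IAT})$, where $\bar\chi$ is the clique covering number of the communication graphs. That bound has no matching lower bound and does not control individual agents. In this study, we propose `POMP`, which plans in a POoled Model with a Private bonus. It needs no advance knowledge of $D$ or of the graphs. If $m_t$ samples have reached an agent by time $t$, that agent's regret is $\tilde O(\max_t t\sqrt{DSA/m_t}+DS^2A)$, where links in the first $\tilde O(DS^2A)$ steps are not counted. With periodic exchanges, the leading term of the group regret becomes $\tilde O(\sqrt{DSA\bar\kappa IT})$, where $\bar\kappa\le\bar\chi$ is the average number of connected components. Finally, we prove a lower bound for every graph sequence and every agent. It matches the upper bound up to logarithms, the additive term and those initial links.

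**Index Terms**—Multi-agent model-based reinforcement learning, group regret, individual regret, time-varying networks.

## I. Introduction

Vehicles in a fleet face similar decision problems, so a transition observed by one of them is informative for the others. Radio range is limited, however, and neighbors change over time. The benefit of cooperation in Reinforcement Learning (RL) therefore depends on the network.

Wen *et al.* [1] study this dependence in parallel communicating MDPs. Through a tabular algorithm based on `UCRL2` [2], their main theorem bounds the group regret by

$$\tilde O\big(DS\sqrt{\bar\chi IAT}+I\sqrt{SAT}+DSAI\big),\tag{1}$$

where $\tilde O$ hides logarithmic factors. This leaves room for improvement. The factor $DS\sqrt A$ exceeds the single-agent minimax factor $\sqrt{DSA}$. The second term keeps the bound per agent above $\sqrt{SAT}$, however many agents cooperate. Moreover, a platoon arranged along a path has $\bar\chi\ge I/2$, so (1) shows no gain in order for it.

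The obstacle to a sharper analysis is that received samples need not concern the states that the receiver visits. We make each agent explore so that its own trajectory, cut at any time after a warm-up, covers all nearly optimal policies. This property survives the pooling of trajectories. Only the number of received samples then matters. Our contributions are as follows.

- We bound the regret of every agent on every sequence of communication graphs that is independent of the trajectories (Theorem 1). If a bound on the bias span is available, it replaces $D$ in the leading term.
- We improve the leading term of (1) by a factor $\sqrt{DS}$ and remove the term $I\sqrt{SAT}$. When agents may forward data, we also replace $\bar\chi$ by the independence number or by the average number of connected components (Corollary 1).
- We prove a lower bound for each graph sequence separately (Theorem 2). In particular, this determines the minimax individual and group regret on every fixed graph with every exchange period, up to logarithms and an additive $\tilde O(DS^2A)$ per agent.

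**Table I. Key Notation**

| Notation | Description |
|---|---|
| $Z=SA$ | Number of state-action pairs $z=(s,a)$ |
| $H\le D$ | Bound on the optimal bias span |
| $\ell^{ij}_t$ | Number of agent $j$'s transitions that reach $i$ by time $t$ |
| $n_t,\ N_t$ | Own and pooled visit counts |
| $\sigma$ | End of an agent's warm-up |
| $\bar t$ | Start of the episode containing time $t$ |
| $\Lambda_t$ | Scale of the exploration bonus |

Section II reviews related works, and Section III sets up the model. Sections IV and V present and analyze the algorithm. Section VI proves the lower bound, and Section VII discusses limitations.

## II. Related Works

### A. Cooperative Reinforcement Learning

With full sharing, Agarwal *et al.* [3] and Tuynman and Ortner [4] obtain group regret $\tilde O(DS\sqrt{AIT})$ in communicating MDPs. In episodic MDPs, Lidard *et al.* [5] give the clique cover analysis on which [1] builds, and Lancewicki *et al.* [6] bound individual regret under full sharing. We know of no earlier bound for average-reward MDPs on a limited network that is optimal in either the MDP parameters or the network.

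### B. Learning on Communication Graphs

For nonstochastic bandits, Cesa-Bianchi *et al.* [7] bound the average regret through an independence number, and Bar-On and Mansour [8] bound individual regret through neighborhood sizes. Barnea *et al.* [9] treat individual regret for stochastic bandits on connected graphs. A bandit agent can sample any arm at will, whereas an agent in an MDP must first travel to the state it wants to sample. Our counting argument in Corollary 1(b) extends the observation of Kuhn *et al.* [10] that influence sets grow in every round of a connected dynamic network.

### C. Regret Bounds for a Single Agent

The lower bound $\Omega(\sqrt{DSAT})$ of [2] was matched up to logarithms in [11], [12]. Zamir *et al.* [13] obtain $\tilde O(\sqrt{HSAT}+HS^2A)$ given a span bound $H$.

We borrow several ideas from single-agent learning. Bonuses inversely proportional to a count appear in Kolter and Ng [14]. Lee and Oh [15] show that they are minimax optimal in episodic MDPs, through an approximate form of optimism. Our Lemma 3 develops the technique, used in [13], [15], of absorbing variances into squared value functions. Our coverage inequality and its inductive use are analogous to the variance constraint of Agarwal *et al.* [16] for contextual bandits. The hard MDPs in Section VI follow [2] and [17, Ch. 38].

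## III. Preliminaries and System Model

### A. Preliminaries

Each of $I$ agents acts in its own copy of an MDP with $S\ge2$ states, $A$ actions and unknown kernel $P$. As in [1], the reward function $r$ is known and takes values in $[0,1]$. At time $t=0,\dots,T-1$, agent $i$ plays the pair $z^i_t=(s^i_t,a^i_t)$. Given the past and these pairs, the next states are independent with laws $P_{z^i_t}$. Initial states are arbitrary.

For a function $f$ on states, let $\mathrm{sp}(f)=\max f-\min f$, and let $qf$ be its mean under a distribution $q$. The diameter $D(Q)$ of a kernel $Q$ is the largest, over ordered pairs of states, of the minimal expected travel time. We call $Q$ communicating if $D(Q)<\infty$, and we assume $D:=D(P)<\infty$.

Let $\Omega(Q)$ be the set of stationary distributions on pairs, that is, those $\nu$ with $\sum_z\nu(z)(Q_zf-f(s))=0$ for all $f$. For a reward $x$, the optimal gain is $\rho(Q,x)=\max_{\nu\in\Omega(Q)}\langle\nu,x\rangle$.

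**Lemma 1** (standard; see [17, Ch. 38], [18, Chs. 8–9]). *In a finite communicating MDP with kernel $Q$ and reward $x\ge0$, there is a function $h$, called a bias of $(Q,x)$, such that*

$$\rho(Q,x)+h(s)=\max_a\{x(s,a)+Q_{s,a}h\}.\tag{2}$$

*Every bias satisfies $\mathrm{sp}(h)\le D(Q)\rho(Q,x)$.*

The span bound follows by summing $Q_zh-h(s)\le\rho(Q,x)$ along a fastest route between two states.

Let $\rho^*=\rho(P,r)$, fix a bias $h^*$ of $(P,r)$, and define

$$\Delta(z)=\rho^*+h^*(s)-r(z)-P_zh^*\ge0,\qquad V(z)=\mathrm{Var}_{P_z}(h^*).\tag{3}$$

For $\nu\in\Omega(P)$ we have $\langle\nu,\Delta\rangle=\rho^*-\langle\nu,r\rangle\in[0,1]$, and the value $0$ is attained. The individual regret is $\mathrm{Regret}^{(i)}(T)=\sum_{t<T}(\rho^*-r(z^i_t))$, and the group regret $\mathrm{Regret}_G(T)$ is its sum over $i$. By (3),

$$\mathrm{Regret}^{(i)}(T)=\sum_{t<T}\Delta(z^i_t)+\sum_{t<T}\big(P_{z^i_t}h^*-h^*(s^i_{t+1})\big)+h^*(s^i_T)-h^*(s^i_0).\tag{4}$$

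The agents may be given a number $H_0\ge\max\{1,\mathrm{sp}(h^*)\}$. By default $H_0=\infty$. We put $H=\min\{H_0,D\}$, so that $\max\{1,\mathrm{sp}(h^*)\}\le H\le D$.

### B. System Model

At each time $t=1,\dots,T$, after observing $s^i_t$ and before acting, agent $i$ may send a message to its neighbors in an undirected graph $\mathcal G_t$. The graph has no edges at times without an exchange. Messages travel one hop per exchange and may contain data received earlier.

**Assumption 1.** *The sequence $(\mathcal G_t)$ is arbitrary and unknown to the agents, but it is fixed before learning starts.*

Random graphs independent of the MDP's randomness are covered by conditioning. The assumption prevents the delivery of a sample from depending on its outcome, which could invalidate confidence intervals for pooled data.

Let $\mathcal F^i_t$ consist of $i$ and its neighbors in $\mathcal G_t$. Put $\ell^{ij}_0=0$ and

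$$\ell^{ij}_t=\begin{cases}t,&j\in\mathcal F^i_t,\\ \max_{i'\in\mathcal F^i_t}\ell^{i'j}_{t-1},&\text{otherwise.}\end{cases}\tag{5}$$

The transitions of $j$ that can reach $i$ by time $t$ are exactly its first $\ell^{ij}_t$. Induction on $t$ in (5) gives

$$u<\ell^{ij}_t\quad\Longrightarrow\quad\ell^{jj'}_u\le\ell^{ij'}_t\ \text{ for all }j'.\tag{6}$$

In words, a transition arrives together with everything its author knew when making it.

For a cutoff $w\ge0$, define

$$m^i_t(w)=t+\sum_{j\ne i}\ell^{ij}_t\,\mathbf 1\{\ell^{ij}_t>w\},\qquad \Psi_i(w)=\max_{1\le t\le T}\frac{t}{\sqrt{m^i_t(w)}}.\tag{7}$$

Thus $m^i_t(w)$ counts the samples that can reach $i$ without using links at times up to $w$. We always have $\sqrt{T/I}\le\Psi_i(w)\le\sqrt T$.

## IV. The `POMP` Algorithm

Fix $\delta\in(0,1)$ and set

$$L=2\ln(3ZIT/\delta),\qquad\Gamma=10^7L^2.\tag{8}$$

Constants are not optimized. Agent $i$ runs a warm-up until a time $\sigma_i$ and a main stage afterwards. We drop the agent's index when it is clear.

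### A. Learning the Dynamics Model

For every origin $j$, agent $i$ stores the transition counts of the longest prefix of $j$'s trajectory that it has received. One further bit records whether this prefix includes a main-stage transition. The agent sends these records at every exchange. It therefore holds $\ell^{ij}_t$ transitions of $j$ and can compute

$$M^i_t=t+\sum_{j\ne i}\ell^{ij}_t\,\mathbf 1\{\ell^{ij}_t>\sigma_j\}.\tag{9}$$

Let $n_t(z)$ count the agent's own visits to $z$ before time $t$, and let $N_t(z)$ count all the visits it holds. A zero count is replaced by $1$. Let $\hat P_t$ be the empirical kernel of all held transitions, with uniform rows at unvisited pairs.

Each agent has its own episodes. A new one starts as soon as some $n_t(z)$ reaches twice its value at the start of the current episode. There are at most $1+Z\log_2T$ episodes. If the $k$-th visit to $z$ occurs at time $t$, then $k\le2n_{\bar t}(z)$. Hence

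$$\sum_{t<T}\frac1{n_{\bar t}(z_t)}\le2Z(1+\ln T)\le ZL.\tag{10}$$

### B. Planning and Control

*1) Warm-up.* At an episode start $t$, let $\mathcal Q_t(z)$ be the polytope of distributions $q$ with

$$\Big(\sqrt{q(s')}-\sqrt{\hat P_{t,z}(s')}\Big)^2\le\frac{6L}{n_t(z)}\quad\text{for all }s'.\tag{11}$$

As in `UCRL2`, form the extended MDP in which an action at $s$ consists of an action $a$ and a vertex of $\mathcal Q_t(s,a)$. Give it the reward $1/n_t(s,a)$. It is finite, and it is communicating because each polytope contains a distribution with full support.

Let $\tilde\rho_t>0$ and $\tilde h_t$ be its optimal gain and a bias, and put $\hat D_t=5D(\hat P_t)$. The time $\sigma$ is the first episode start at which

$$\Gamma S\hat D_t\,\tilde\rho_t\le1,\tag{12}$$

and $\sigma=T$ if there is none before $T$. The test fails at time $0$, so $\sigma\ge1$.

*2) Main stage.* Put $\Lambda^\circ=\Gamma S\hat D_\sigma$ and $\hat H=\min\{H_0,\hat D_\sigma\}$. For $t\ge\sigma$, define

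$$\Lambda_t=\max\Big\{\Lambda^\circ,\ \max_{\sigma\le u\le t}u\sqrt{\frac{\Gamma\hat H}{ZM_u}}\Big\},\qquad b_t(z)=\frac{\Lambda_t}{n_t(z)}.\tag{13}$$

Then $\Lambda_t$ is nondecreasing. Since $M_u$ is nondecreasing, $\Lambda_t/t$ is nonincreasing.

The agent plans in the pooled model $\hat P_t$ with reward $r+b_t$. The denominator of the bonus is its own count. Received data thus lower its overall level of exploration, but never excuse it from exploring a particular pair.

**Algorithm 1: `POMP` at one agent.** For $t=0,\dots,T-1$:

1. Exchange records with the current neighbors, and update $\hat P_t$ and $M_t$.
2. If an episode starts during the warm-up, test (12). If it fails, adopt a policy attaining the maximum in (2) for the extended MDP. If it holds, enter the main stage.
3. If an episode starts in the main stage, including at $t=\sigma$, compute a bias $\hat h_t$ of $(\hat P_t,r+b_t)$ and adopt a policy attaining the maximum in (2). Use any policy if $\hat P_t$ is not communicating.
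4. Play the current policy and record the transition.

## V. Regret Bound of `POMP`

### A. Confidence Intervals and a Drift Inequality

Write $\mathrm{Hel}(p,q)=\sum_{s'}(\sqrt{p(s')}-\sqrt{q(s')})^2$ and $\xi_t(z)=(\hat P_{t,z}-P_z)h^*$.

**Lemma 2.** *With probability at least $1-4(ZIT)^2e^{-L}$, for all agents and all $t,z,s'$,*

$$\Big(\sqrt{\hat P_{t,z}(s')}-\sqrt{P_z(s')}\Big)^2\le\frac{6L}{N_t(z)},\qquad|\xi_t(z)|\le\sqrt{\frac{2V(z)L}{N_t(z)}}+\frac{HL}{N_t(z)}.\tag{14}$$

*Proof.* Both claims are trivial at unvisited pairs. Fix $i$, $t\ge1$ and $z$. By Assumption 1, the index set $\{(u,j):u<\ell^{ij}_t\}$ is deterministic. Scan it in lexicographic order and keep the indices with $z^j_u=z$. Each index is selected before its next state is revealed. The selected next states therefore form an initial segment of an i.i.d. sequence with law $P_z$.

By Bernstein's inequality, the mean of $f$ over the first $N$ terms is within $\sqrt{2\mathrm{Var}_{P_z}(f)L/N}+\mathrm{sp}(f)L/N$ of $P_zf$, except with probability $2e^{-L}$. Take a union bound over $i,t,z$, over $N\le IT$, and over $h^*$ and the $S$ state indicators. This gives the second claim.

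For a single entry, it gives $|\hat p-p|\le\sqrt{2pL/N}+L/N$. Now use $(\sqrt{\hat p}-\sqrt p)^2\le|\hat p-p|$ if $p\le L/N$, and $(\sqrt{\hat p}-\sqrt p)^2\le(\hat p-p)^2/p$ otherwise. ∎

The next lemma transfers a drift inequality from a distribution $q$ to a nearby distribution $p$. For a function $f$ and a state $s$, consider the condition

$$\mathrm{sp}(f)\le B,\qquad\mathrm{Hel}(p,q)\le\beta,\qquad qf-f(s)\le y-x,\qquad x,y\ge0.\tag{15}$$

Put $v=\sum_{s'}p(s')(f(s')-f(s))^2$, which is at least $\mathrm{Var}_p(f)$. With $f_0=f-\min f$, put $F=f_0-f_0^2/(4B)$, which takes values in $[0,3B/4]$.

**Lemma 3.**

*(a) Under (15), $pF-F(s)\le y-x/2+9B\beta-v/(8B)$.*

*(b) Fix $f$, $B$ and a kernel $Q$. If (15) holds at every pair $z$ with $p=Q_z$, then every $\nu\in\Omega(Q)$ satisfies*

$$\langle\nu,\,x+v/(4B)\rangle\le\langle\nu,\,2y+18B\beta\rangle.$$

*(c) Fix an agent, a constant $B$, and functions $f_u$ of span at most $B$, each determined before $s_{u+1}$ is drawn. With probability at least $1-e^{-L}$, the following holds for all $t\le T$. If $f_0,\dots,f_{t-1}$ consists of at most $J$ constant runs, and (15) holds at every $u<t$ with $f=f_u$, $s=s_u$ and $p=P_{z_u}$, then*

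$$\sum_{u<t}\Big(x_u+\frac{v_u}{8B}\Big)\le\sum_{u<t}(2y_u+18B\beta_u)+2BJ+32BL.$$

The proof is in the Appendix. For each agent we apply part (c) to four sequences:

- **(F1)** $f_u=h^*$, with $B=H$.
- **(F2)** $f_u=-\tilde h_{\bar u}/\tilde\rho_{\bar u}$ in the warm-up, with $B=D$.
- **(F3)** $f_u=h'_{\bar u}-h^*$ in the main stage, with $B=3D$. Here $h'_t$ is a bias of $(P,r+8|\xi_t|)$.
- **(F4)** $f_u=h^*-\hat h_{\bar u}$ in the main stage, with $B=B_0:=2\cdot10^4LD$.

Outside the named stage we take $f_u=0$ and $x_u=y_u=\beta_u=0$. We also replace $f_u$ by $0$ if it is undefined or its span exceeds $B$. The proofs below show that this replacement never occurs on the good event. In all four cases $J\le2+Z\log_2T\le ZL$, so $2BJ+32BL\le34BZL$.

The good event $\mathcal E$ is the intersection of these $4I$ events with that of Lemma 2. Its complement has probability at most $9(ZIT)^2e^{-L}\le\delta$.

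Since $P_zh^*-h^*(s)\le1-\Delta(z)$, parts (b) and (c) with $q=p$ give, for $\nu\in\Omega(P)$ and on $\mathcal E$,

$$\langle\nu,V\rangle\le8H,\qquad\sum_{u<t}\Big(\Delta(z_u)+\frac{V(z_u)}{8H}\Big)\le2t+34HL.\tag{16}$$

**Lemma 4.** *Let $Q$ be communicating, and let $\mathrm{Hel}(Q_z,Q'_z)\le\beta(z)$ for all $z$, where $\beta>0$. If $D(Q)\rho(Q,\beta)\le1/54$, then $D(Q')\le5D(Q)$.*

*Proof.* Fix a target state, and let $f_1$ be the minimal expected time to reach it under $Q$. Let $\rho=\rho(Q,\beta)$, with bias $h$. By Lemma 1, $f=f_1+h/(2\rho)$ has span at most $B=3D(Q)/2$.

Away from the target, a fastest action satisfies $Q_zf-f(s)\le-1/2-\beta(z)/(2\rho)$. Lemma 3(a) then gives

$$Q'_zF-F(s)\le-\frac14-\frac{\beta(z)}{4\rho}+\frac{27}2D(Q)\beta(z)\le-\frac14.$$

As $0\le F\le3B/4$, the same policy reaches the target under $Q'$ in expected time at most $3B\le5D(Q)$. ∎

### B. Analysis of the Individual and Group Regret

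Lemmas 5–7 are stated on $\mathcal E$. From now on, set

$$w=51\,\Gamma SDZL=O(DS^2AL^3),\qquad\beta_t=6SL/n_t.$$

By (14) and $N_t\ge n_t$, we have $\mathrm{Hel}(\hat P_{t,z},P_z)\le\beta_t(z)$.

#### 1) Results for a single agent

**Lemma 5.** *Every agent has $\sigma\le w$. If $\sigma<T$, then*

$$D\le\hat D_\sigma\le25D,\qquad\rho(P,1/n_\sigma)\le1/\Lambda^\circ,\tag{17}$$

*and the agent has visited every pair before time $\sigma$.*

*Proof.* Consider a time $t$ at which the test is run. The rows of $P$ and $\hat P_t$ lie in the polytopes (11). Hence $\rho(Q,1/n_t)\le\tilde\rho_t$ for $Q\in\{P,\hat P_t\}$, and the extended MDP has diameter at most $D$.

As $6L/\Gamma\le1/54$, Lemma 4 with $\beta=\beta_t$ gives two implications:

- If (12) holds, then $D\le\hat D_t$.
- If $\Gamma SD\tilde\rho_t\le1$, then $\hat D_t\le25D$.

Together they prove (17). The second also shows that a failed test implies $1/\tilde\rho_t<25\Gamma SD$.

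The functions in (F2) have span at most $D$ by Lemma 1. At a warm-up step $u$, the maximizing vertex $q$ satisfies $\mathrm{Hel}(q,P_{z_u})\le4\beta_{\bar u}(z_u)$ and

$$qf_u-f_u(s_u)=\frac1{\tilde\rho_{\bar u}n_{\bar u}(z_u)}-1\le\frac{25\Gamma SD}{n_{\bar u}(z_u)}-1.$$

Lemma 3(c) with $x_u=1$, together with (10), gives

$$\sigma\le(50\Gamma SD+432SDL)ZL+34DZL\le w.$$

Finally, Lemma 1 and (17) give $1/n_\sigma(z)\le(1+D)/\Lambda^\circ<1$ for every $z$. ∎

In the main stage, therefore, $\sum_zn_t(z)=t$, and the episode rule gives $t<2\bar t$. Also $\Lambda^\circ\ge\Gamma SD$ and $H\le\hat H\le25H$. Define the target accuracy $\epsilon_t=\min\{1,\sqrt{\Gamma HZ/M_t}\}$. By (13),

$$Z\Lambda_t\ge t\epsilon_t.\tag{18}$$

#### 2) Analysis with limited-range communications

We say that an agent in its main stage *has coverage at time* $t\ge\sigma$ if

$$\langle\nu,1/n_t\rangle\le300\Big(\frac{ZL}t+\frac{\langle\nu,\Delta\rangle}{\Lambda_t}\Big)\quad\text{for all }\nu\in\Omega(P).\tag{19}$$

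Lemma 6 shows that coverage makes every pooled model accurate. Lemma 7 shows that accurate models produce coverage.

**Lemma 6.** *Suppose that an agent starts a main-stage episode at time $t$, and that every agent $j$ has coverage at all times in $[\sigma_j,t]$. Put $\gamma_t=\rho(\hat P_t,r+b_t)-\rho^*$, with positive and negative parts $\gamma_t^\pm$. Then $\hat P_t$ is communicating, and for all $\nu\in\Omega(P)$,*

$$8\langle\nu,|\xi_t|\rangle\le\epsilon_t+\langle\nu,\Delta\rangle,\tag{20}$$

$$\mathrm{sp}(\hat h_t-h^*)\le B_0,\qquad18B_0\beta_t\le b_t/2,\tag{21}$$

$$\gamma_t^-\le\epsilon_t/4,\qquad\langle\nu,b_t\rangle\le4\gamma_t^++\epsilon_t+5\langle\nu,\Delta\rangle.\tag{22}$$

*Proof.* Call the agent $i$.

*Step 1: pooling.* Let $j$ range over the origins counted in (9), including $i$. Put $u_j=\ell^{ij}_t$, so that $\sum_ju_j=M_t$.

For $j\ne i$ we have $u_j-1\ge\sigma_j\ge1$, and (6) gives $M^j_{u_j-1}\le M_t$. Applying (18) to agent $j$ at time $u_j-1$ yields $Z\Lambda^j_{u_j}\ge u_j\epsilon_t/2$. For $j=i$, this inequality follows directly from (18).

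Since $N_t\ge\sum_jn^j_{u_j}$, the Cauchy–Schwarz inequality gives $1/N_t\le M_t^{-2}\sum_ju_j^2/n^j_{u_j}$ at every pair. By coverage and $L\ge2$,

$$\langle\nu,1/N_t\rangle\le\frac{300Z}{M_t}\Big(L+\frac{2\langle\nu,\Delta\rangle}{\epsilon_t}\Big)\le\frac{300ZL}{M_t\epsilon_t}\big(\epsilon_t+\langle\nu,\Delta\rangle\big).$$

Put $\theta=\sqrt{HL\langle\nu,1/N_t\rangle}$. If $\epsilon_t<1$, then $HZ/M_t=\epsilon_t^2/\Gamma$, so $\theta^2\le3\cdot10^{-5}\epsilon_t(\epsilon_t+\langle\nu,\Delta\rangle)$. If $\epsilon_t=1$, then (17) gives $\theta^2\le HL/\Lambda^\circ\le10^{-7}$. In both cases,

$$\theta\le(\epsilon_t+\langle\nu,\Delta\rangle)/40\le1.$$

By (14), (16) and Cauchy–Schwarz, $\langle\nu,|\xi_t|\rangle\le4\theta+\theta^2\le5\theta$. This proves (20).

*Step 2: the span.* From $\Lambda_t\ge\Gamma SD$ we get $\beta_t\le6b_t/(10^7LD)$, which proves the second part of (21). By (17), $\rho(P,\beta_t)\le6SL/\Lambda^\circ\le1/(54D)$. Lemma 4 gives $D(\hat P_t)\le5D$.

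We claim that $\rho(P,b_t)\le600L$. If $\Lambda_t=\Lambda^\circ$, this follows from (17). Otherwise, $M_u\ge u$ and $\Gamma\hat H\le\Lambda_t$ give $\Lambda_t^2\le t\Lambda_t/Z$. Then $Z\Lambda_t\le t$, and (19) gives $\rho(P,b_t)\le300(L+1)\le600L$.

A bias $f$ of $(P,b_t)$ thus has span at most $B_0$ and satisfies $P_zf-f(s)\le600L-b_t(z)$. Apply Lemma 3(b) with $Q=\hat P_t$ and $q=P_z$. For every $\hat\nu\in\Omega(\hat P_t)$,

$$\langle\hat\nu,b_t\rangle\le1200L+\tfrac12\langle\hat\nu,b_t\rangle.$$

Hence $\rho(\hat P_t,r+b_t)\le1+2400L$. By Lemma 1, $\mathrm{sp}(\hat h_t-h^*)\le5D(1+2400L)+D\le B_0$.

*Step 3: approximate optimism.* Let $g=\hat h_t-h^*$. Equations (2) and (3) give

$$\hat P_{t,z}g-g(s)\le\gamma_t+\Delta(z)-b_t(z)-\xi_t(z),\tag{23}$$

with equality at the actions of the adopted policy. Apply Lemma 3(b) with $Q=P$, $f=g$, $x=b_t+\gamma_t^-$ and $y=\gamma_t^++\Delta+|\xi_t|$. Using (20) and (21), we obtain

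$$\tfrac12\langle\nu,b_t\rangle+\gamma_t^-\le2\gamma_t^++\tfrac94\langle\nu,\Delta\rangle+\tfrac14\epsilon_t.$$

This implies the second part of (22). If $\gamma_t<0$, a $\nu$ with $\langle\nu,\Delta\rangle=0$ gives the first part. ∎

**Lemma 7.** *Every agent with $\sigma<T$ has coverage at every $t\in[\sigma,T]$, and*

$$\sum_{\sigma\le u<t}\Big(\gamma_{\bar u}^++\tfrac12\Delta(z_u)\Big)\le5ZL\Lambda_t.\tag{24}$$

*Proof.* We use induction on $t$, for all agents together. By the induction hypothesis, Lemma 6 applies to every main-stage episode that starts before $t$.

Fix an agent with $\sigma\le t$ and put $R=ZL\Lambda_t$. Sums below run over $\sigma\le u<t$. Inside them, $b,\xi,\gamma,\epsilon$ carry the index $\bar u$, and functions of a pair are evaluated at $z_u$.

By (10), $\sum b\le R$. By (18) and $u<2\bar u$, we have $\epsilon_{\bar u}\le2Z\Lambda_t/u$, so $\sum\epsilon\le R$.

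*Step 1: the error along the trajectory.* By (20), $\rho(P,r+8|\xi_{\bar u}|)\le\rho^*+\epsilon_{\bar u}\le2$. So the functions in (F3) have span at most $3D$ and satisfy

$$P_zf_u-f_u(s)\le\epsilon_{\bar u}+\Delta(z)-8|\xi_{\bar u}(z)|.$$

Lemma 3(c) with $q=p$ gives

$$8\sum|\xi|\le2\sum\epsilon+2\sum\Delta+102DZL\le3R+2\sum\Delta.\tag{25}$$

*Step 2: the regret.* The functions in (F4) have span at most $B_0$ by (21). By the equality case of (23), they satisfy (15) with $q=\hat P_{\bar u,z_u}$, $x=\gamma^++\Delta$ and $y=b+|\xi|+\gamma^-$. Lemma 3(c) and (21) give

$$\sum(\gamma^++\Delta)\le\tfrac52\sum b+2\sum|\xi|+2\sum\gamma^-+34B_0ZL.$$

By (22), (25) and $34B_0\le\Lambda^\circ$, the right side is at most $\frac{19}4R+\frac12\sum\Delta$. This proves (24).

*Step 3: coverage.* Suppose first that $t\le2\sigma$. Then $t\le2w\le102ZL\Lambda^\circ$, and (17) gives $\langle\nu,1/n_t\rangle\le1/\Lambda^\circ\le102ZL/t$.

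Suppose now that $t>2\sigma$. The interval $[t/2,t)$ contains at least $t/3$ integers $u$, and each has $\bar u\ge\max\{\sigma,t/4\}$. Since $\Lambda_u/u$ is nonincreasing, $b_{\bar u}\ge\Lambda_t/(4n_t)$ at every pair. Averaging (22) over these $u$ and using (24),

$$\frac{\Lambda_t}4\langle\nu,1/n_t\rangle\le\frac3t(20R+R)+5\langle\nu,\Delta\rangle.$$

Thus $\langle\nu,1/n_t\rangle\le252ZL/t+20\langle\nu,\Delta\rangle/\Lambda_t$, which implies (19). ∎

We can now state the main result.

**Theorem 1** (Regret on every sequence of communication graphs). *Under Assumption 1, let all agents run `POMP`. For an absolute constant $C$, put*

$$\mathcal B_i=C\Big(L^2\sqrt{HSA}\;\Psi_i(w)+DS^2AL^3\Big).$$

*With probability at least $1-\delta$,*

$$\sum_{t<T}\Delta(z^i_t)\le\mathcal B_i\ \text{ for every }i,\qquad\mathrm{Regret}_G(T)\le\sum_i\mathcal B_i.$$

*If $\delta\le1/T$, then also $\mathbb E\,\mathrm{Regret}^{(i)}(T)\le\mathcal B_i$ for every $i$.*

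*Proof.* Work on $\mathcal E$. By (16) and Lemma 5, the warm-up contributes at most $2w+34HL$ to $\sum_t\Delta(z^i_t)$. By (24), the main stage, if reached, contributes at most $10ZL\Lambda_T$. Since every $\sigma_j\le w$, we have $M^i_u\ge m^i_u(w)$. Therefore

$$Z\Lambda_T\le25\Gamma SDZ+5\sqrt{\Gamma HZ}\,\Psi_i(w),$$

which proves the first bound.

For the bound in expectation, use (4). Its second sum has mean zero, its boundary term is at most $H$, and the complement of $\mathcal E$ contributes at most $\delta T(H+1)$ to the expected first sum.

For the group bound, let $X$ be the total over agents of the second sum in (4). Ordered by time and then by agent, its terms are martingale differences bounded by $H$. On $\mathcal E$, their conditional variances sum to at most $8HI(2T+34HL)$, by (16).

Apply (27) in the Appendix with $\lambda=\min\{1/H,\sqrt{L/(HIT)}\}$. Outside a further event of probability $e^{-L}$,

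$$X\le17\sqrt{HITL}+273IHL.$$

This is absorbed in $\sum_i\mathcal B_i$, because $\sum_i\Psi_i(w)\ge\sqrt{IT}$. The total failure probability is at most $(4(ZIT)^2+4I+1)e^{-L}\le\delta$. ∎

We next express the bound through graph parameters.

**Corollary 1.** *The following bounds hold with probability at least $1-\delta$.*

*(a) If every interval $[4^k,4^{k+1})\subset(w,T]$ contains a time whose graph has independence number at most $\alpha$, then*

$$\mathrm{Regret}_G(T)=\tilde O\big(\sqrt{HSA\,\alpha IT}+DS^2AI\big).$$

*(b) Let $1\le\tau\le T$ be an integer. If the graphs $\mathcal G_\tau,\mathcal G_{2\tau},\dots$ have $\bar\kappa$ connected components on average, then*

$$\mathrm{Regret}_G(T)=\tilde O\big(\sqrt{HSA\,\bar\kappa IT}+I\sqrt{HSA\tau}+DS^2AI\big).$$

*Proof.* We have $\sum_i\Psi_i\le(I\sum_i\Psi_i^2)^{1/2}$ and $\sqrt{HSAw}=\tilde O(DS^2A)$. So it suffices to bound $\sum_i\Psi_i(w)^2$. For small $t$ we use $t^2/m^i_t(w)\le t$.

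(a) Let $u_k$ be the given time in the $k$-th interval. For $t\ge16w$, choose $k$ with $4^{k+1}\le t<4^{k+2}$. Then $m^i_t(w)\ge4^k|\mathcal F^i_{u_k}|$. Hence

$$\Psi_i(w)^2\le16w+256\sum_k4^k/|\mathcal F^i_{u_k}|.$$

The Caro–Wei inequality states that $\sum_i1/|\mathcal F^i_{u_k}|\le\alpha$. (In a random order, the vertices preceding all their neighbors form an independent set of that expected size.) As $\sum_k4^k\le T/3$, we get $\sum_i\Psi_i(w)^2\le16Iw+86\alpha T$.

(b) Let $c_k(i)$ be the size of the component of $i$ in $\mathcal G_{k\tau}$. Fix $t\ge2w$, and let $K\ge t/(2\tau)-1$ be the number of multiples of $\tau$ in $(t/2,t]$.

Start with $U=\{i\}$ and go backwards through these $K$ graphs, adding the neighbors of $U$ in each. Let $\eta$ be the final size of $U$. Every $j\in U$ has $\ell^{ij}_t>t/2\ge w$, so $m^i_t(w)\ge\eta t/2$.

Whenever $c_k(i)>\eta$, some edge leaves the current set $U$, so $U$ grows. This happens at most $\eta-1$ times. Consequently $\sum_k1/c_k(i)\ge(K-\eta+1)/\eta$, and

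$$\frac1\eta\le\frac{2\tau}t\Big(1+\sum_k\frac1{c_k(i)}\Big).$$

It follows that

$$\Psi_i(w)^2\le2w+4\tau+4\tau\sum_{k\le T/\tau}\frac1{c_k(i)}.\tag{26}$$

Since $\sum_i1/c_k(i)$ is the number of components of $\mathcal G_{k\tau}$, we get $\sum_i\Psi_i(w)^2\le I(2w+4\tau)+4\bar\kappa T$. ∎

In every graph, the number of components is at most the independence number, which is at most the clique covering number. Both leading terms are therefore smaller than that of (1) by a factor of at least $\sqrt{DS}$, up to logarithms. Part (a) needs only $O(\log T)$ exchanges.

Forwarding is not needed for this factor. Suppose that one partition into $\bar\chi$ cliques persists across the exchanges, as the sample counts in the proof of (1) presuppose. Run `POMP` within the cliques. Each agent then sends only its own data and one bit, and (a) holds with $\alpha=\bar\chi$.

With forwarding, the gain can be much larger. If the graphs $\mathcal G_{k\tau}$ are connected, which [1] also assumes, then (26) gives every agent expected regret $\tilde O(\sqrt{HSA(T/I+\tau)}+DS^2A)$. This holds even on a path whose order changes arbitrarily between exchanges.

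## VI. Lower Bound and Optimality

The next result allows any algorithm, with messages of any size, shared randomness and advance knowledge of the graphs.

**Theorem 2.** *Let $S\ge4$, $A\ge2$ and $D\ge\max\{16,4\log_2S\}$. Fix any graph sequence and any algorithm, and put*

$$\mathcal L_i=2^{-14}\big(\sqrt{DSA}\,\Psi_i(0)-DSA\big).$$

*For each agent $i$, some MDP with at most $S$ states, $A$ actions and diameter at most $D$ has $\mathbb E\,\mathrm{Regret}^{(i)}(T)\ge\mathcal L_i$. Moreover, some such MDP has*

$$\mathbb E\,\mathrm{Regret}_G(T)\ge\frac{\sum_i\mathcal L_i}{\log_2(4IT)}.$$

*Proof. Step 1: the MDPs.* Choose $k=2^d$ with $S/4<k\le S/2$, and put $\mu=4/D$. Then $\mu\le1/4$ and $d\le1/\mu$. The states are the nodes of a complete binary tree of depth $d$, together with a state $s_+$. The reward is $1$ at $s_+$ and $0$ elsewhere. All agents start at the root. The transitions are as follows.

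- At an internal node, the first action leads to the left child and all others lead to the right child.
- At a leaf, each action leads to $s_+$ with probability $\mu$ and otherwise stays.
- At $s_+$, each action leads to the root with probability $\mu$ and otherwise stays.

Call this MDP $\mathcal M_0$. Fix $\eta\in(0,1]$. For each of the $kA$ leaf pairs $z$, obtain $\mathcal M_z$ by raising the success probability of $z$ to $\mu'=(1+\eta)\mu$. All these MDPs have diameter at most $2d+2/\mu\le D$.

*Step 2: regret in terms of visits.* In $\mathcal M_z$, the policy that travels to $z$ and plays it has gain

$$\rho=\frac{1/\mu}{1/\mu+d+1/\mu'}\ge\frac13.$$

Let $f(s_+)=0$, and let $f(s)=-\rho(j+1/\mu')$ for a tree node $s$ at height $j$. Then $\rho+f(s)-r(s,a)-P_{s,a}f$ equals $\rho\eta/(1+\eta)\ge\eta/6$ at leaf pairs other than $z$, and it vanishes at all remaining pairs. Also, $f$ is smallest at the root.

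Fix $i$ and $t\le T$. Let $W$ count the steps before $t$ that agent $i$ spends at leaves, and let $W_z$ count those at $z$. Telescoping as in (4) gives

$$\mathbb E_z\,\mathrm{Regret}^{(i)}(T)\ge\frac\eta6\,\mathbb E_z[W-W_z]\ge0.$$

In $\mathcal M_0$, each exit from $s_+$ follows an entry. So the expected time at $s_+$ before $t$ is at most $\mathbb E_0W$. The expected time at internal nodes is at most $d(1+\mu\mathbb E_0W)$. Hence $t\le d+3\mathbb E_0W$, and $\mathbb E_0W\ge t/6$ whenever $t\ge2d$.

*Step 3: information.* Consider the algorithm's random seeds together with the transitions indexed by $\{(u,j):u<\ell^{ij}_t\}$. By (6), each action in this collection is a function of the seeds and of earlier transitions in the collection.

Let $N(z)$ be the number of visits to $z$ in the collection. By the chain rule, the divergence between its laws under $\mathcal M_0$ and $\mathcal M_z$ is

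$$\mathbb E_0[N(z)]\,\mathrm{kl}(\mu,\mu')\le\mathbb E_0[N(z)]\frac{(\mu'-\mu)^2}{\mu'(1-\mu')}\le2\mu\eta^2\,\mathbb E_0N(z).$$

We have $\sum_zN(z)\le m^i_t(0)$, $kA\ge2$ and $\mu/(kA)\le16/(DSA)$. Since $0\le W-W_z\le t$, the inequalities of Pinsker and Jensen give, for $t\ge2d$,

$$\frac1{kA}\sum_z\mathbb E_z[W-W_z]\ge\frac t{12}-4\eta t\sqrt{\frac{m^i_t(0)}{DSA}}.$$

Thus the regret of $i$, averaged over $z$, is at least $\eta t/144$ whenever $\eta\le\frac1{96}\sqrt{DSA/m^i_t(0)}$.

*Step 4: the choice of $\eta$.* Let $t_i$ attain $\Psi_i(0)$. If $t_i<DSA$, then $\Psi_i(0)\le\sqrt{t_i}$ gives $\mathcal L_i\le0$. Otherwise $t_i\ge2d$, and $\eta_i=\frac1{96}\sqrt{DSA/m^i_{t_i}(0)}$ is at most $1$. Taking $\eta=\eta_i$ gives average regret at least $\sqrt{DSA}\,\Psi_i(0)/13824\ge\mathcal L_i$.

For the group bound, divide the agents with $t_i\ge DSA$ into classes by the value of $\lfloor\log_4m^i_{t_i}(0)\rfloor$. There are at most $\frac12\log_2(4IT)$ classes. Take the class with the largest sum of $\Psi_i(0)$, and let $\eta$ be its smallest $\eta_i$. Then $\eta\ge\eta_i/2$ throughout the class, and all other agents have nonnegative expected regret. Summing over agents and choosing the worst $z$ completes the proof. ∎

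By (7), $\Psi_i(w)$ equals $\Psi_i(0)$ for the sequence whose graphs at times up to $w$ are emptied. So, on every graph sequence, `POMP` is nearly minimax against all algorithms that do not use those initial links. In the following cases that restriction disappears.

**Corollary 2.** *Take $S,A,D$ as in Theorem 2, and $\delta=1/(2T)$. Suppose that there are no links at times up to $w$, or that exchanges take place on one fixed graph at the multiples of some $\tau\ge1$. Then, up to logarithmic factors and an additive $\tilde O(DS^2A)$ per agent, the minimax expected regret is $\sqrt{DSA}\,\Psi_i(0)$ for agent $i$ and $\sqrt{DSA}\sum_i\Psi_i(0)$ for the group. `POMP` attains all these values simultaneously.*

*Proof.* By Theorems 1 and 2, it suffices to show that $\Psi_i(w)\le2\Psi_i(0)+2\sqrt w$. If there are no links at times up to $w$, which includes the case $\tau>w$, then $\Psi_i(w)=\Psi_i(0)$.

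Otherwise, choose a multiple $w'$ of $\tau$ in $[w,2w]$. Shifting every message route forward by $w'$ shows that $m^i_t(w)\ge m^i_{t-w'}(0)$ for $t>w'$. So $t/\sqrt{m^i_t(w)}\le2\Psi_i(0)$ when $t\ge2w'$. For smaller $t$, this ratio is at most $\sqrt t\le2\sqrt w$. ∎

For $\kappa$ disjoint cliques of equal size, $\Psi_i(0)\ge\sqrt{\kappa T/I}$. The leading terms of Corollary 1, with $H=D$, are therefore optimal up to logarithms. The term in $\tau$ is also necessary, since $\Psi_i(0)\ge\sqrt{\tau-1}$ when nothing is exchanged before time $\tau$.

## VII. Conclusion and Discussion

We have shown that an agent's regret in a parallel communicating MDP is governed by the number of samples that can reach it over time. A pooled model with a private bonus attains the resulting rate for all agents at once. This replaces the clique cover bound (1) by a bound with a nearly matching lower bound for each network.

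Several limitations remain. First, our additive term $DS^2AI$ exceeds the last term of (1) by a factor $S$. Up to logarithms, it is below the term $I\sqrt{SAT}$ of (1) once $T\ge D^2S^3A$, for every $I$, but we do not claim an improvement at all shorter horizons. We also do not know the optimal size of this term or of the cutoff $w$. Second, forwarded messages contain up to $IS^2A$ counts, and the algorithm uses $I$ and $T$ through the logarithm $L$. Third, Assumption 1 excludes graphs that react to the learners' own states. Finally, like the analysis in [1], ours concerns a tabular algorithm and does not cover neural ensembles.

## Appendix

We use the following standard martingale bound. Let $Y_u$ be revealed at step $u$, let $\mathbb E_u$ denote expectation given the past, and suppose that $\lambda|Y_u|\le1$ for a fixed $\lambda>0$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the process $\exp\sum_{u<t}(\lambda Y_u-\lambda\mathbb E_uY_u-\lambda^2\mathbb E_uY_u^2)$ is a supermartingale. By Ville's inequality, with probability at least $1-e^{-L}$,

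$$\sum_{u<t}Y_u\le\sum_{u<t}\big(\mathbb E_uY_u+\lambda\mathbb E_uY_u^2\big)+L/\lambda\quad\text{for all }t.\tag{27}$$

*Proof of Lemma 3.* (a) Let $X(s')=f(s')-f(s)$, so that $|X|\le B$ and $v=pX^2$. Write

$$q-p=2\sqrt p\,(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2.$$

By Cauchy–Schwarz,

$$|qX-pX|\le2\sqrt{\beta v}+B\beta\le v/(8B)+9B\beta.$$

With $\omega=1-(f(s)-\min f)/(2B)\in[1/2,1]$, we have $F(s')-F(s)=\omega X(s')-X(s')^2/(4B)$. Therefore

$$pF-F(s)\le\omega(y-x)+\frac v{8B}+9B\beta-\frac v{4B}\le y-\frac x2+9B\beta-\frac v{8B}.$$

(b) Average (a) under $\nu$. The left side vanishes by stationarity.

(c) Let $Y_u=F_u(s_{u+1})-F_u(s_u)$. The map $x\mapsto x-x^2/(4B)$ is $1$-Lipschitz on $[0,B]$, so $|Y_u|\le B$ and $\mathbb E_uY_u^2\le v_u$. Apply (27) with $\lambda=1/(16B)$. The resulting event does not depend on the choices of $q_u,x_u,y_u,\beta_u$.

The sum of the $Y_u$ telescopes within each constant run, so it is at least $-BJ$. Bounding $\mathbb E_uY_u$ by (a) gives

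$$-BJ\le\sum_{u<t}\Big(y_u-\frac{x_u}2+9B\beta_u-\frac{v_u}{16B}\Big)+16BL.$$

Multiplying by $2$ and rearranging proves the claim. ∎
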